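\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,square]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\tcbset{colback=gray!10,colframe=black!50}

\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bayesian Online Model Selection Without a Correct Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

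\begin{abstract}
A meta learner is given $M$ black-box bandit learners. One of them is a Thompson sampler whose prior is roughly right. The meta learner does not know which, has no prior of its own, and sees only the learners' action probabilities. How well can it do? We determine the minimax Bayesian regret up to a logarithmic factor. Suppose there are $K$ actions and i.i.d.\ contexts, and each observation may be shared with $s$ learners. Suppose the good prior is supported on $e^H$ environments and underweights none of them by more than a factor $\rho$. If $H$ is at least logarithmic in the other parameters, the minimax regret over $T$ rounds is
\[
\widetilde\Theta\Big(\min\big\{\rho^{1/4}\sqrt{LT},\ L^{1/3}T^{2/3},\ T\big\}\Big),\qquad L=\frac{KHM}{s}.
\]
With full sharing, exponentially many learners therefore cost no more than one. Thompson Sampling can pay a factor $\rho^{1/2}$ for a wrong prior. A meta learner can reduce this to $\rho^{1/4}$ from the outside, and no better exponent is possible. The upper bounds also hold for linear bandits.
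\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner repeatedly chooses an action and sees the reward of that action alone. In the Bayesian version, the environment is drawn from a prior. Thompson Sampling (TS) uses this prior by playing each action with the posterior probability that it is optimal. It has strong guarantees when the prior is right \citep{russo2016}, and can do badly when the prior is wrong \citep{liu2016,zhang2022}.

Online model selection is a natural response to doubt about the prior. One runs several \emph{base learners} and lets a \emph{meta learner} decide whom to trust \citep{agarwal2017,pacchiano2020}. \citet{afshar2026} introduced the Bayesian form of this problem. They gave a meta learner, B-MS, with Bayesian regret $\widetilde{\mathcal O}(d^\star M\sqrt T+\sqrt{MT})$, where $d^\star$ is the regret coefficient of the best base learner. Their guarantee assumes that the meta learner already holds the correct prior. Their experiments suggest that more is true. Regret fell when Thompson samplers with different priors shared their data, and one good base learner made up for a wrong prior at the meta level.

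In this paper we determine how much sharing helps and how much mis-specification can be repaired. We give the meta learner no prior at all, and we allow every base learner's prior to be wrong. Base learners are black boxes: they accept observations and return action probabilities. They reveal no likelihoods, so Bayesian model averaging is unavailable. This is also the interface of a model pretrained to predict the optimal action from a history, which in the ideal case performs posterior sampling \citep{lee2023}. Our contributions are as follows.

\begin{itemize}
\item \textbf{A Prior-Free Meta Learner.} We introduce an algorithm that pools the learners' recommendations and boosts unlikely actions by a bounded factor. With full sharing its regret is $\widetilde{\mathcal O}\big(\rho^{1/4}\sqrt{dT(H+\log M)}\big)$, where $d$ is the number of arms or the dimension of the actions.

\item \textbf{The Minimax Regret.} We prove upper and lower bounds that match up to a factor $\log^{3/2}T$, jointly in the horizon, the number of actions, the number of learners, the amount of sharing, the size of the prior and its error.

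\item \textbf{The Value of Sharing Data.} Passing each observation to $s$ learners divides the effective number of learners by $s$. Without sharing, polynomial dependence on $M$ is unavoidable.

\item \textbf{A Fourth-Root Law for Mis-specification.} The optimal price of a wrong prior is $\rho^{1/4}$, until the regret reaches order $T^{2/3}$. This holds even for a single sampler. In particular, no wrapper that feeds TS real data and reads its action probabilities can give it a general $\sqrt T$ frequentist guarantee.
\end{itemize}

\section{Preliminaries}

\paragraph{Bayesian Stochastic Bandits} Let $\cA\subset\mathbb R^d$ be a finite action set that spans $\mathbb R^d$. An environment $\nu$ assigns to each context $x$ and action $a$ a reward distribution $\nu(x,a)$ on $[0,1]$ with mean
\[
\mu_\nu(x,a)=\ip{a,\theta_\nu(x)}.
\]
The map $\theta_\nu$ is arbitrary. Taking $\cA=\{e_1,\dots,e_K\}$ gives the general $K$-armed contextual bandit, with $d=K$. Taking a single context gives the multi-armed and linear bandits. We write $a^\star_\nu(x)$ for the optimal action, with ties broken by a fixed rule, and $\mu^\star_\nu(x)$ for its mean.

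The environment is drawn once from a prior $\cP$. Contexts $x_t$ are drawn i.i.d.\ from a countable set, independently of $\nu$. The Bayesian regret is
\[
\BR_T=\E_{\cP}\Big[\sum_{t=1}^T\mu^\star_\nu(x_t)-\mu_\nu(x_t,a_t)\Big].
\]

\paragraph{Thompson Sampling} A Thompson sampler with prior $\cQ$ keeps the posterior $\cQ_t$ obtained by applying Bayes' rule to the observations it has received before round $t$. Its recommendation is the distribution
\[
\pi_t(a)=\cQ_t\big(\{\nu':a^\star_{\nu'}(x_t)=a\}\big).
\]

\paragraph{Notation} For $p\in\Delta(\cA)$, let $\Sigma(p)=\sum_ap(a)aa^\top$, and write $\|v\|_A^2=v^\top Av$. By the theorem of \citet{kiefer1960}, there is $\xi\in\Delta(\cA)$ with $\|a\|^2_{\Sigma(\xi)^{-1}}\le d$ for all $a\in\cA$. For $K$ arms, $\xi$ is uniform. The letters $c$ and $C$ denote positive absolute constants.

\section{Problem Setup}

The meta learner has access to base learners $\mathcal B^1,\dots,\mathcal B^M$ and has a sharing limit $s\in[M]$. At each round $t$, it
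\begin{enumerate}
\item observes $x_t$, and may ask every base learner $i$ for its recommendation $\pi^i_t\in\Delta(\cA)$;
\item plays an action $a_t$ and observes $r_t\sim\nu(x_t,a_t)$;
\item passes $(x_t,a_t,r_t)$ to at most $s$ base learners of its choice.
\end{enumerate}
A recommendation depends only on the current context, the data that learner has received, and its own independent randomness. The cases $s=1$ and $s=M$ are the two ways of routing data in \citet{afshar2026}. Unlike theirs, our meta learner may read all the recommendations and form its own action distribution from them.

\begin{definition}[$(H,\rho)$-Instance]\label{def:instance}
Let $H\ge2$ and $\rho\ge1$. A context distribution, a prior $\cP$ and a pool of base learners form an \emph{$(H,\rho)$-instance} if some learner $J$ is a Thompson sampler whose prior $\cQ$ satisfies
\[
|\supp\cQ|\le e^H\qquad\text{and}\qquad \cP(\nu)\le\rho\,\cQ(\nu)\quad\text{for all }\nu .
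\]
\end{definition}

If $\rho=1$, learner $J$ is well-specified. If $\cQ$ is uniform and $\rho=e^H$, then $\cP$ can be any point mass in its support. So $\rho$ interpolates between Bayesian and frequentist regret.

\begin{tcolorbox}
\textbf{Prior-Free Model Selection Objective}

Determine the minimax regret
\[
\mathfrak R_T=\inf_{\text{meta learner}}\ \sup_{(H,\rho)\text{-instance}}\BR_T ,
\]
where the meta learner knows $\cA,M,s,T,H,\rho$, but not $J$, $\cP$ or $\cQ$.
\end{tcolorbox}

Standard model selection methods update one learner per round and pay polynomially in $M$ \citep{agarwal2017,pacchiano2020,cutkosky2020,dann2024}. \citet{luo2022} obtain logarithmic dependence by updating all learners. Their base learners are mirror descent algorithms, fed with loss estimates that are designed together with the meta learner. \citet{li2025} study how data sharing affects the comparison of two bandit algorithms.

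For mis-specified priors, a change of measure multiplies the regret bound of TS by $\rho$ \citep{russo2014}, and \citet{simchowitz2021} bound the loss in terms of total variation. \citet{liu2016} show that TS can have regret of order $\sqrt{\rho T}$ when the true model has prior mass $1/\rho$. Known remedies need access to the model. They use a mixture prior \citep{hong2022}, an altered likelihood \citep{zhang2022}, or reward predictions \citep{foster2020}. We are not aware of earlier matching bounds for black-box repair of a prior or for limited sharing.

\section{Methodology \& Algorithm}

We first describe the algorithm for full sharing. Write $H_M=H+\log M$. The meta learner keeps weights $w_t\in\Delta([M])$ and forms the pooled recommendation $q_t=\sum_iw_t(i)\pi_t^i$.

\paragraph{Boosting} A mis-specified sampler may give the optimal action a probability that is too small by a factor $\rho$. Suppose we multiply small probabilities by $B\ge1$. The shortfall drops to $\rho/B$, while actions that really are poor get played up to $B$ times too often. The two effects balance at $B=\sqrt\rho$. Each enters the regret under a square root, which explains the exponent $1/4$. Formally, we use the capped optimal design
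\begin{equation}\label{eq:design}
\lambda_t\in\arg\max\big\{\det\Sigma(\lambda):\ \lambda\in\Delta(\cA),\ \lambda\le Bq_t\big\},
\end{equation}
where the determinant is taken on the span of $\supp q_t$. For $K$ arms, this is $\lambda_t(a)=\min\{Bq_t(a),h\}$, with $h$ chosen so that the entries sum to one. We set
\begin{equation}\label{eq:play}
\bar p_t=\tfrac12(q_t+\lambda_t),\qquad p_t=(1-\gamma)\bar p_t+\gamma\xi,\qquad \bar a_t=\sum_a\bar p_t(a)\,a,\qquad\Sigma_t=\Sigma(p_t).
\end{equation}

\paragraph{Scoring} Each learner is credited with the advantage of the actions it recommended, scaled by how much they were boosted. For $b\in\supp q_t$, define
\begin{equation}\label{eq:score}
\begin{gathered}
m_t(b)=\frac{\bar p_t(b)}{q_t(b)},\qquad \ell_t(b)=\|b-\bar a_t\|^2_{\Sigma_t^{-1}},\qquad z_t(b)=m_t(b)\ell_t(b),\\
\hat y_t(b)=m_t(b)\,r_t\,(b-\bar a_t)^\top\Sigma_t^{-1}a_t .
\end{gathered}
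\end{equation}
Here $\hat y_t(b)$ estimates the scaled advantage, and $z_t(b)$ measures how poorly $p_t$ covers $b$. A learner whose recommendations are poorly covered is not getting the data it needs, so it receives a bonus.

The estimator and the mixing with $\xi$ follow \citet{bubeck2012}. The bonus comes from Exp3.P and Exp4.P \citep{auer2002,beygelzimer2011}, and \citet{luo2022} use such a bonus to offset a base learner's regret. The new ingredients are the capped boost and the use of the bonus to control a change of prior.

\begin{algorithm}[t]
\caption{Boosted Pooling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Base learners, horizon $T$, size $H$, boost $B\ge1$
\STATE Set $\eta=\sqrt{H_M/(BdT)}$, $\gamma=16\eta Bd$ and $w_1(i)=1/M$
\STATE If $\gamma>1/2$, play from $p_t=\xi$ and share the data in every round, skipping the loop below
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and $\pi^1_t,\dots,\pi^M_t$, and set $q_t=\sum_iw_t(i)\pi^i_t$
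\STATE Compute $p_t$ from \eqref{eq:design} and \eqref{eq:play}, play $a_t\sim p_t$, and observe $r_t$
\STATE Pass $(x_t,a_t,r_t)$ to all base learners
\STATE Using \eqref{eq:score}, update $w_{t+1}(i)\propto w_t(i)\big(1+\eta\ip{\pi^i_t,\hat y_t}+8\eta^2B\ip{\pi^i_t,z_t}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Limited Sharing} If $s<M$, we split the pool into $\lceil M/s\rceil$ groups. Each group runs its own copy of Algorithm~\ref{alg}, and an optimistic index selects one group per round. Details are in Appendix~\ref{app:limited}.

\section{Analysis}

We state the assumptions and four lemmas, and then the upper and lower bounds. Proofs that are not given here are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}
\begin{enumerate}
\item \textbf{(Boundedness)} Rewards lie in $[0,1]$.
\item \textbf{(One Approximately Specified Learner)} The instance is an $(H,\rho)$-instance. The other $M-1$ learners are arbitrary.
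\end{enumerate}

\subsection{Key Lemmas}

The lemmas concern Algorithm~\ref{alg} with $\gamma\le1/2$. Let $\cF_t$ be the information the meta learner has just before drawing $a_t$. Write $\theta_t=\theta_\nu(x_t)$ and $a^\star_t=a^\star_\nu(x_t)$, and define
\[
\Delta_t=\ip{a^\star_t-\bar a_t,\theta_t},\qquad y_t(b)=m_t(b)\ip{b-\bar a_t,\theta_t},\qquad E_t=\E_{\nu'\sim\cQ_t}\|\theta_{\nu'}(x_t)-\theta_t\|^2_{\Sigma_t}.
\]
Thus $\Delta_t\ge0$ is the regret of $\bar p_t$, and $E_t$ is the squared error of learner $J$'s posterior on the actions being played. We write $\E_{\cQ}$ for expectation when the same algorithms face an environment drawn from $\cQ$. Only the law of $\nu$ changes, so every nonnegative random variable $X$ satisfies
\begin{equation}\label{eq:change}
\E_{\cP}X\le\rho\,\E_{\cQ}X.
\end{equation}

\begin{lemma}[Coverage]\label{lem:design}
We have $\ip{q_t,z_t}\le2d$. For all $b\in\supp q_t$, we have $\frac12\le m_t(b)\le B$ and
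\[
\ell_t(b)\le12d+2z_t(b)/B .
\]
\end{lemma}

\begin{lemma}[Weights]\label{lem:weights}
For arbitrary recommendations, the weights stay positive. There is a random variable $U\ge0$ with $\PP(U\ge u\mid\nu)\le e^{-u}$ for all $u\ge0$, such that for all $n\le T$,
\[
\sum_{t\le n}\Big(\ip{\pi^J_t,y_t}+4\eta B\ip{\pi^J_t,z_t}\Big)\le16\eta Bdn+\frac{\log M+U}{\eta}.
\]
\end{lemma}

\begin{lemma}[One Round]\label{lem:round}
Almost surely, $a_t^\star\in\supp q_t$ and
\[
\Delta_t\le2\ip{\pi^J_t,y_t}+2\sqrt{B\ip{\pi^J_t,z_t}E_t}+\sqrt{\ell_t(a^\star_t)E_t}.
\]
\end{lemma}

\begin{lemma}[Posterior Error]\label{lem:error}
Suppose learner $J$ receives all the data. For any horizon and any $\cF_t$-measurable action distributions $p_t$, the sum $S=\sum_tE_t$ satisfies $\E_{\cQ}\,e^{S/(2H)}\le e$. Consequently $\E_{\cQ}S\le2H$ and $\E_{\cP}S\le2H\log(e\rho)$.
\end{lemma}

\subsection{Regret Guarantees}

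\begin{theorem}[Full Sharing]\label{thm:full}
For every $B\ge1$, and simultaneously for all $\rho\ge1$, Algorithm~\ref{alg} satisfies
\[
\BR_T\le56\Big(\sqrt B+\sqrt{\rho/B}\Big)\sqrt{dT(H+\log M)}\;\log(e\rho)
\]
on every $(H,\rho)$-instance. For $B=\sqrt\rho$, the first bracket equals $2\rho^{1/4}$.
\end{theorem}

\begin{proof}
Note that $\eta BdT=H_M/\eta=\sqrt{BdH_MT}$. If $\gamma>1/2$, then $T<32\sqrt{BdH_MT}$ and the bound is trivial. Otherwise, we derive one pathwise inequality and use it twice.

Let $Y=\sum_{t\le T}z_t(a^\star_t)$. Lemmas~\ref{lem:design} and~\ref{lem:round} and the AM--GM inequality give
\[
\Delta_t\le2\ip{\pi^J_t,y_t}+\eta B\ip{\pi^J_t,z_t}+3\eta d+\frac{2E_t}\eta+\sqrt{2z_t(a^\star_t)E_t/B}.
\]
Sum over $t\le n$, and apply Lemma~\ref{lem:weights} and Cauchy--Schwarz. For all $n\le T$,
\begin{equation}\label{eq:path}
\sum_{t\le n}\Delta_t+7\eta B\sum_{t\le n}\ip{\pi^J_t,z_t}\le35\eta BdT+\frac2\eta(\log M+U+S)+\sqrt{2SY/B}.
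\end{equation}

\emph{Under the learner's prior.} If $\nu\sim\cQ$, then $\pi_t^J$ is the conditional law of $a_t^\star$ given $\cF_t$. Hence $\E_{\cQ}\sum_{t\le T}\ip{\pi^J_t,z_t}=\E_{\cQ}Y$, which is finite because $z_t\le 4Bd/\gamma$. Take expectations in \eqref{eq:path} with $n=T$. We use $\Delta_t\ge0$, $\E U\le1\le H/2$, $\E_{\cQ}S\le2H$ and $\sqrt{2SY/B}\le\eta BY+S/(2\eta)$. This gives
\[
6\eta B\,\E_{\cQ}Y\le35\eta BdT+6H_M/\eta=41\eta BdT .
\]
By \eqref{eq:change}, it follows that
\begin{equation}\label{eq:Y}
\E_{\cP}Y\le7\rho dT.
\end{equation}

\emph{Under the true prior.} The regret of $p_t$ is at most $\Delta_t+\gamma$. Take expectations in \eqref{eq:path} again, now dropping the second sum on the left. By Lemma~\ref{lem:error}, \eqref{eq:Y} and Cauchy--Schwarz,
\[
\BR_T\le\big(51+5\log(e\rho)\big)\sqrt{BdH_MT}+\sqrt{28\,\rho\,dHT\log(e\rho)/B}.\qedhere
\]
\end{proof}

\begin{theorem}[Limited Sharing]\label{thm:limited}
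For every $s\in[M]$, there are meta learners with the following guarantees on $(H,\rho)$-instances.
\begin{enumerate}
\item[(a)] $\BR_T\le C\rho^{1/4}\sqrt{dH_MT\,M/s}\,\log^{3/2}(e\rho T)$.
\item[(b)] Given any bound $\kappa\ge\mathrm{KL}(\cP\|\cQ)$, such as $\kappa=\log\rho$,
\[
\BR_T\le C\big(d(H+\kappa)M/s\big)^{1/3}T^{2/3}+C\sqrt{dH_MT}.
\]
\end{enumerate}
\end{theorem}

For the remaining statements, define
\[
L=\frac{dHM}{s},\qquad\Phi=\min\big\{\rho^{1/4}\sqrt{LT},\ L^{1/3}T^{2/3},\ T\big\}.
\]

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider $d=K\ge2$ arms with Bernoulli rewards, and let $H\ge C\log(KT)$. Fix any meta learner with sharing limit $s$, and let $R_\rho$ be its worst Bayesian regret over $(H,\rho)$-instances. Then
\begin{enumerate}
\item[(a)] $R_\rho\ge c\,\Phi$ for every $\rho\ge1$;
\item[(b)] $R_1R_\rho\ge c\sqrt\rho\,LT$ whenever $1\le\rho\le\sqrt{T/L}$.
\end{enumerate}
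\end{theorem}

\begin{proof}[Proof sketch]
Contexts have two hidden types. On the first type, a risky arm is sometimes better than the safe arm by $\delta$. On the second type, all risky arms are worse by about $\delta\sqrt\rho$. The sampler's prior has a true component, which recommends risky arms on the first type. It also has a decoy component, $\rho$ times heavier, which recommends them on the second type but $\rho$ times less often. The recommendations then look the same on both types.

The decoy's claims are $\sqrt\rho$ times larger and $\rho$ times rarer, so data tests the two components at the same rate. The sampler needs about $KH/\delta^2$ risky observations before its output changes. Since the meta learner does not know which learner to feed, it must collect about $L/\delta^2$ of them, at a cost of about $\delta\sqrt\rho$ each. Otherwise it loses about $\delta T$. Balancing these costs gives (a). The full proof is in Appendix~\ref{app:lower}.
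\end{proof}

\begin{theorem}[Minimax Regret]\label{thm:main}
For $d=K\ge2$ arms and $H\ge C\log(KMT\rho)$,
\[
c\,\Phi\le\mathfrak R_T\le C\,\Phi\log^{3/2}(eT).
\]
The upper bound holds for every action set, and needs only $H\ge\max\{\log M,\log\rho\}$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). If $L\ge T$, then $\Phi=T$ and the upper bound is trivial, so let $L<T$. We have $H_M\le2H$. If $\rho\le(T/L)^{2/3}$, use Theorem~\ref{thm:limited}(a), noting that $\rho\le T$. Otherwise use part (b) with $\kappa=H$, noting that $\sqrt{dH_MT}\le\sqrt{2LT}\le\sqrt2L^{1/3}T^{2/3}$.
\end{proof}

\subsection{Understanding the Theoretical Guarantee}

\begin{itemize}
\item \textbf{Sharing limit $s$.} With a well-specified learner, the rate is $\sqrt{dHT\,M/s}$ whenever this is below $T$. Under full sharing, a pool of up to $e^H$ learners achieves $\mathcal O(\sqrt{dHT})$. This is the order of the standard bound for the correct sampler run alone \citep{russo2016}.

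\item \textbf{Mis-specification $\rho$.} Regret grows as $\rho^{1/4}$ until $\rho=(T/L)^{2/3}$. It then stays at $L^{1/3}T^{2/3}$ all the way to $\rho=e^H$. A KL divergence of order $\log T$ between the priors is already enough to force the $T^{2/3}$ rate.

\item \textbf{Unknown $\rho$.} Let $s=M\le e^H$. For $1\le B\le\sqrt\rho$, Algorithm~\ref{alg} has $R_1=\mathcal O(\sqrt{BLT})$ and $R_\rho=\widetilde{\mathcal O}(\sqrt{\rho LT/B})$. In the range of Theorem~\ref{thm:lower}(b), varying $B$ therefore traces out the optimal trade-off between the two, up to a logarithm.

\item \textbf{Many priors or one mixture.} Suppose the true prior is one of $M$ candidates. Running $M$ samplers on shared data adds only $\log M$ to $H$. A single black-box sampler with the uniform mixture prior has $\rho=M$. Conversely, any $\cQ$ with $\cP\le M\cQ$ is a uniform mixture of $M$ priors, one of which is $\cP$. So for $M\le(T/dH)^{2/3}$, every wrapper around the single sampler loses a factor of order $M^{1/4}$ in the worst case.
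\end{itemize}

\section{Comparison with Thompson Sampling}

With $M=B=1$, Algorithm~\ref{alg} is TS with a little forced exploration, and Theorem~\ref{thm:full} gives the factor $\sqrt\rho$. The two-model example of \citet{liu2016} shows that TS does pay this factor. The same example applies to B-MS, so the recovery seen in the experiments of \citet{afshar2026} is not a worst-case property of that algorithm.

\begin{proposition}\label{prop:ts}
For $400\le\rho\le T$, there are priors $\cP\le\rho\cQ$ on two environments with two arms such that TS with prior $\cQ$ has $\BR_T\ge\sqrt{\rho T}/200$. The same bound holds for B-MS with meta prior $\cQ$ and two Thompson samplers that share data, one of which has prior $\cP$.
\end{proposition}

On these two pools, Algorithm~\ref{alg} has regret $\mathcal O(\rho^{1/4}\sqrt T\log\rho)$ with $B=\sqrt\rho$, and $\mathcal O(\sqrt T)$ with $B=1$, respectively.

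An algorithm that knows the support of $\cQ$ can achieve $\mathcal O(\sqrt{KHT})$ for every $\rho$ \citep{foster2020,zhang2022}. Theorem~\ref{thm:lower} with $M=1$ shows that this knowledge cannot be replaced by the sampler's action probabilities, even if they are reported exactly.

\section{Discussion and Future Work}

Our guarantees concern pools that contain a Thompson sampler, and they are stated in terms of the size of its prior. The guarantee of \citet{afshar2026} covers arbitrary base learners through their regret coefficients, but needs the correct prior. Neither result implies the other.

Several questions remain. Our lower bound uses many contexts, and we do not know whether the same law holds for linear bandits with a single context. It also assumes that the meta learner passes on real observations. Fabricated data might extract more from a sampler, which matters for pretrained models that can be prompted freely. Finally, we have not tried to remove the logarithmic gap.

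\section{Conclusion}

Model selection among Thompson samplers does not require anyone to hold the correct prior. Sharing each observation with $s$ learners reduces the effective size of the pool to $M/s$. A prior that is wrong by a factor $\rho$ costs a factor $\rho^{1/4}$, until the regret reaches order $T^{2/3}$. Both dependences are optimal up to logarithms.

\begin{thebibliography}{99}\small
\bibitem[Afshar et~al.(2026)]{afshar2026} A.~Afshar, Y.~Zhang, and A.~Pacchiano. Bayesian online model selection. arXiv:2602.17958, 2026.
\bibitem[Agarwal et~al.(2017)]{agarwal2017} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Beygelzimer et~al.(2011)]{beygelzimer2011} A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.
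\bibitem[Bubeck et~al.(2012)]{bubeck2012} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem[Cutkosky et~al.(2020)]{cutkosky2020} A.~Cutkosky, A.~Das, and M.~Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
\bibitem[Dann et~al.(2024)]{dann2024} C.~Dann, C.~Gentile, and A.~Pacchiano. Data-driven online model selection with regret guarantees. \emph{AISTATS}, 2024.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Hong et~al.(2022)]{hong2022} J.~Hong, B.~Kveton, M.~Zaheer, M.~Ghavamzadeh, and C.~Boutilier. Thompson sampling with a mixture prior. \emph{AISTATS}, 2022.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
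\bibitem[Lee et~al.(2023)]{lee2023} J.~Lee, A.~Xie, A.~Pacchiano, Y.~Chandak, C.~Finn, O.~Nachum, and E.~Brunskill. Supervised pretraining can learn in-context reinforcement learning. \emph{NeurIPS}, 2023.
\bibitem[Li et~al.(2025)]{li2025} S.~Li, C.~Wang, and J.~Wang. Choosing the better bandit algorithm under data sharing: When do A/B experiments work? arXiv:2507.11891, 2025.
\bibitem[Liu and Li(2016)]{liu2016} C.-Y.~Liu and L.~Li. On the prior sensitivity of Thompson sampling. \emph{ALT}, 2016.
\bibitem[Luo et~al.(2022)]{luo2022} H.~Luo, M.~Zhang, P.~Zhao, and Z.-H.~Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. \emph{COLT}, 2022.
\bibitem[Pacchiano et~al.(2020)]{pacchiano2020} A.~Pacchiano, M.~Phan, Y.~Abbasi-Yadkori, A.~Rao, J.~Zimmert, T.~Lattimore, and C.~Szepesv\'ari. Model selection in contextual stochastic bandit problems. \emph{NeurIPS}, 2020.
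\bibitem[Russo and Van~Roy(2014)]{russo2014} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Simchowitz et~al.(2021)]{simchowitz2021} M.~Simchowitz, C.~Tosh, A.~Krishnamurthy, D.~Hsu, T.~Lykouris, M.~Dud\'ik, and R.~Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. \emph{NeurIPS}, 2021.
\bibitem[Walker(2004)]{walker2004} S.~Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 2004.
\bibitem[Wyner(1975)]{wyner1975} A.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 1975.
\bibitem[Zhang(2022)]{zhang2022} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
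\end{thebibliography}

\appendix
\section{Appendix}
\subsection{PROOFS}\label{app:proofs}

\subsubsection{The Key Lemmas}

In the first three proofs we drop the subscript $t$ where it is fixed.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The bounds on $m$ follow from $0\le\lambda\le Bq$. Since $\gamma\le1/2$, we have $\Sigma\succeq\frac12\Sigma(\bar p)\succeq\frac14\Sigma(\lambda)$. Hence
\[
\ip{q,z}=\sum_b\bar p(b)\|b-\bar a\|^2_{\Sigma^{-1}}\le\operatorname{tr}\big(\Sigma^{-1}\Sigma(\bar p)\big)\le2d.
\]
If $\lambda(b)=Bq(b)$, then $m(b)\ge B/2$, so $\ell(b)\le2z(b)/B$.

Otherwise, moving $\lambda$ slightly towards the point mass at $b$ keeps it feasible in \eqref{eq:design}. The derivative of $\log\det$ in this direction is $b^\top\Sigma(\lambda)^+b-\dim\operatorname{span}(\supp q)$, and by optimality it is at most zero. Therefore, for all $v$,
\[
\ip{b,v}^2\le d\,\|v\|^2_{\Sigma(\lambda)}\le4d\,\|v\|^2_\Sigma,\qquad\ip{\bar a,v}^2\le\|v\|^2_{\Sigma(\bar p)}\le2\|v\|_\Sigma^2 ,
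\]
where the second chain uses Jensen's inequality. Thus $\|b\|^2_{\Sigma^{-1}}\le4d$ and $\|\bar a\|^2_{\Sigma^{-1}}\le2$, which gives $\ell(b)\le8d+4\le12d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Since $\Sigma\succeq\gamma\Sigma(\xi)$, all actions and $\bar a$ have squared $\Sigma^{-1}$-norm at most $d/\gamma$. Hence $|\hat y(b)|\le2Bd/\gamma$ and $z(b)\le4Bd/\gamma$. With $\gamma=16\eta Bd\le1/2$, this gives
\[
|\eta\hat y(b)|\le\tfrac18,\qquad0\le8\eta^2Bz(b)\le\tfrac1{16}.
\]
So the weights stay positive.

Take expectations given $\cF_t$ and $\nu$. Then $\E\hat y(b)=y(b)$ and $\E\hat y(b)^2\le m(b)^2\ell(b)\le Bz(b)$. Let $X=\eta\ip{\pi^J,\hat y}$ and $\beta=8\eta^2B\ip{\pi^J,z}$. By Jensen's inequality $\E X^2\le\beta/8$, so
\[
\E(X+\beta)^2\le2\E X^2+2\beta^2\le3\beta/8 .
\]
Since $1/(1+v)\le1-v+\frac87v^2$ for $v\ge-\frac18$, we get $\E(1+X+\beta)^{-1}\le1-\E X-\beta/2$.

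Next, $\ip{q,\hat y}=0$, because $\sum_b\bar p(b)(b-\bar a)=0$. The normalizing constant of the update is therefore $1+8\eta^2B\ip{q,z}\le1+16\eta^2Bd$. Combining these facts,
\[
\E\Big[\frac{w_t(J)}{w_{t+1}(J)}\Big]\le e^{-\eta g_t},\qquad g_t=\ip{\pi_t^J,y_t}+4\eta B\ip{\pi_t^J,z_t}-16\eta Bd.
\]
Given $\nu$, the process $\Xi_n=\exp(\eta\sum_{t\le n}g_t)/(Mw_{n+1}(J))$ is thus a nonnegative supermartingale with $\Xi_0=1$. Let $U=\log\max_{0\le n\le T}\Xi_n$. Ville's inequality gives the tail bound, and $w_{n+1}(J)\le1$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Almost surely $\cQ_t(\nu)>0$. Hence $\pi^J(a^\star)>0$, and so $q(a^\star)>0$.

Draw $\nu'\sim\cQ_t$. Let $\theta'=\theta_{\nu'}(x_t)$, $b=a^\star_{\nu'}(x_t)$ and $\varepsilon=\|\theta'-\theta\|_\Sigma$. Since $b$ is optimal for $\theta'$,
\[
\Delta\le\ip{a^\star-\bar a,\theta'}+\sqrt{\ell(a^\star)}\,\varepsilon\le\ip{b-\bar a,\theta'}+\sqrt{\ell(a^\star)}\,\varepsilon .
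\]
For the same reason, $\ip{b-\bar a,\theta'}\ge0$. Using $\frac12\le m(b)\le B$,
\[
\ip{b-\bar a,\theta'}\le2m(b)\ip{b-\bar a,\theta'}\le2y(b)+2m(b)\sqrt{\ell(b)}\,\varepsilon\le2y(b)+2\sqrt{Bz(b)}\,\varepsilon .
\]
Now average over $\nu'$. We have $b\sim\pi^J$ and $\E\varepsilon^2=E_t$, so Cauchy--Schwarz finishes the proof.
\end{proof}

The next proof combines the entropy bound of \citet{russo2016}, Khasminskii's moment argument, and a square-root likelihood supermartingale as in \citet{walker2004}. We use two standard facts. If distributions $F,F'$ on $[0,1]$ have means that differ by $\varepsilon$, then their total variation distance is at least $\varepsilon$, and so
\begin{equation}\label{eq:div}
\mathrm{KL}(F\|F')\ge2\varepsilon^2,\qquad\int\sqrt{dF\,dF'}\le1-\varepsilon^2/2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\bar\mu_t(a)$ be the mean of $\mu_{\nu'}(x_t,a)$ under $\nu'\sim\cQ_t$. Split $E_t=v_t+v_t'$, where
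\[
v_t=\sum_ap_t(a)\operatorname{Var}_{\nu'\sim\cQ_t}\mu_{\nu'}(x_t,a),\qquad v'_t=\sum_ap_t(a)\big(\bar\mu_t(a)-\mu_\nu(x_t,a)\big)^2.
\]
Let $V=\sum_tv_t$ and $V'=\sum_tv_t'$.

Under $\cQ$, the conditional expected drop in posterior entropy in round $t$ is the information gained about $\nu$. By \eqref{eq:div}, this is at least $2v_t$. The entropy lies in $[0,H]$, so $\E_{\cQ}[\sum_{l\ge t}v_l\mid\cF_t]\le H/2$ for every $t$. Since $v_t$ is $\cF_t$-measurable, conditioning repeatedly gives
\[
\E_{\cQ}V^k\le k!\ \E_{\cQ}\sum_{t_1\le\dots\le t_k}v_{t_1}\cdots v_{t_k}\le k!\,(H/2)^k .
\]
Hence $\E_{\cQ}e^{V/H}\le2$.

By Bayes' rule, $\cQ_t(\nu)/\cQ_{t+1}(\nu)$ is the ratio of the predictive density of $r_t$ to its true density. So \eqref{eq:div} gives
\[
\E\big[\cQ_{t+1}(\nu)^{-1/2}\mid\cF_t,\nu\big]\le\cQ_t(\nu)^{-1/2}e^{-v'_t/2}.
\]
Posterior masses are at most one, so $\E[e^{V'/2}\mid\nu]\le\cQ(\nu)^{-1/2}$. It follows that $\E_{\cQ}e^{V'/2}\le\sum_\nu\sqrt{\cQ(\nu)}\le e^{H/2}$. Since $H\ge2$, Jensen's inequality gives $\E_{\cQ}e^{V'/H}\le e$.

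By Cauchy--Schwarz, $\E_{\cQ}e^{S/(2H)}\le\sqrt{2e}\le e$. The bounds on the means follow from \eqref{eq:change} and Jensen's inequality.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limited}}\label{app:limited}

Split the learners into $G=\lceil M/s\rceil\le2M/s$ groups of size at most $s$. If $G>T$, both bounds are trivial, so assume $G\le T$.

\paragraph{Part (a).} Each group runs Algorithm~\ref{alg} on its own members, with $B=\sqrt\rho$ and the same value of $H_M$, in the rounds in which it is selected. It divides these rounds into epochs of lengths $1,2,4,\dots$. At the start of epoch $j\ge0$, it resets its weights to uniform and uses the horizon $2^j$. The learners keep their data across epochs.

Let $n^g$ and $u^g$ be the number of rounds and the total reward of group $g$ so far. Before looking at the context, the meta learner selects a group that maximizes $(u^g+b)/n^g$, where $b>0$ is fixed below and unused groups have index $+\infty$. This is an optimistic combiner in the spirit of \citet{cutkosky2020}. Contexts are i.i.d., so given $\nu$ we may generate each group's run in advance and reveal it one round at a time.

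Consider the run of the group that contains $J$. Let $u(n)$ be its total reward after $n$ rounds, let $\mu^\star=\E_x\mu^\star_\nu(x)$, and define its realized regret coefficient
\[
D=\max_{1\le n\le T}\frac{(n\mu^\star-u(n))_+}{\sqrt n}\le\sqrt T.
\]
We first bound $\E_{\cP}D^2$. Learner $J$ receives all the data of this run, so Lemma~\ref{lem:error} applies to its total error $S$. The derivations of \eqref{eq:path} and \eqref{eq:Y} apply within each epoch $j$, with variables $U_j$ and $Y_j$. In epochs with $\gamma>1/2$, set $U_j=Y_j=0$. Then $\bar Y=\sum_{j\le\log_2T}2^{-j}Y_j$ satisfies $\E_{\cP}\bar Y\le7\rho d\log_2(2T)$.

Let $\iota=\log(e\rho T)$. Under $\cP$, each of the following fails with probability at most $1/T$.
\begin{itemize}
\item $S\le2H\iota$. This follows from Lemma~\ref{lem:error}, \eqref{eq:change} and Markov's inequality.
\item $U_j\le2\iota$ for all $j\le\log_2T$. This follows from Lemma~\ref{lem:weights}.
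\item For all $n\le T$, $n\mu^\star-u(n)$ exceeds the summed regret of $p_1,\dots,p_n$ at their contexts by at most $C\sqrt{n\iota}$. Given $\nu$, the difference is a martingale with increments bounded by $2$, so this follows from Azuma's inequality.
\end{itemize}
Suppose all three hold. By \eqref{eq:path}, or trivially if $\gamma>1/2$, the summed regret of the $p_t$ over any initial part of epoch $j$ is at most
\[
C\iota\sqrt{2^jH_M}\,\Big(\sqrt{Bd}+\sqrt{\bar Y/B}\Big).
\]
The first $n$ rounds meet only epochs with $2^j\le n$. Summing over them gives $D^2\le C\iota^2H_M(Bd+\bar Y/B)$. On the failure event we use $D^2\le T$. Altogether,
\[
\E_{\cP}D^2\le\bar D^2:=C\iota^3\sqrt\rho\,dH_M .
\]

The index of $J$'s group is always at least $\mu^\star-\sup_{n>0}(D\sqrt n-b)/n\ge\mu^\star-D^2/(4b)$. So whenever a group $g$ is selected,
\[
n^g\mu^\star-u^g\le b+n^gD^2/(4b).
\]
Apply this at the last selection of each group, add one for that round, and sum over groups:
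\[
T\mu^\star-\sum_{t\le T}r_t\le G(b+1)+\frac{TD^2}{4b}.
\]
The expectation of the left side is $\BR_T$. Taking $b=\bar D\sqrt{T/G}$ and using $G\le\sqrt{GT}$ proves (a).

\paragraph{Part (b).} For each group in turn, play $n$ actions drawn from $\xi$ and pass the observations to that group. Afterwards, pass on no more data, and run the weights of Algorithm~\ref{alg} on all $M$ learners with $B=1$. For $B=1$ we have $\bar p_t=q_t$ and $m_t=1$. By Lemma~\ref{lem:weights}, the expected loss of this second stage relative to learner $J$'s frozen policy is at most
\[
\gamma T+16\eta dT+(\log M+1)/\eta\le33\sqrt{dH_MT}.
\]
The last bound holds trivially if $\gamma>1/2$.

It remains to bound the regret of the frozen policy. Let $\cQ'$ be $J$'s posterior after the first stage, and let
\[
h(\nu',\nu)=\tfrac12\E_{x,\,a\sim\xi}\big(\mu_{\nu'}(x,a)-\mu_\nu(x,a)\big)^2 .
\]
We have $\cQ'(\nu')\le\sqrt{\cQ'(\nu')/\cQ'(\nu)}$. By Bayes' rule and \eqref{eq:div}, the mean of the right side given $\nu$ is at most $\sqrt{\cQ(\nu')/\cQ(\nu)}\,e^{-nh(\nu',\nu)}$. So for $\nu'\sim\cQ'$,
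\[
\E_{\cQ}\,e^{nh(\nu',\nu)}\le\Big(\sum_\nu\sqrt{\cQ(\nu)}\Big)^2\le e^H .
\]
The Donsker--Varadhan inequality now gives $n\,\E_{\cP}h(\nu',\nu)\le H+\kappa$.

By the defining property of $\xi$, the policy $a^\star_{\nu'}$ has regret at most
\[
2\,\E_x\max_a|\mu_{\nu'}(x,a)-\mu_\nu(x,a)|\le2\sqrt{2d\,h(\nu',\nu)}
\]
per round. Therefore
\[
\BR_T\le Gn+3T\sqrt{d(H+\kappa)/n}+33\sqrt{dH_MT},
\]
and this also holds if the horizon ends during the first stage. Take $n=\lceil(T/G)^{2/3}(d(H+\kappa))^{1/3}\rceil$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a random instance and bound the regret averaged over the construction. Step~3 is a second-moment form of the soft-covering argument of \citet{wyner1975}.

\paragraph{Step 1: The instance.} There is one safe arm, with mean $1/2$ in every environment, and there are $k=K-1$ risky arms. Fix $\sigma\in[1,\rho]$ and $\delta>0$ with $\delta\sqrt\sigma\le1/4$. Set
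\[
\delta_1=\delta,\qquad\beta_1=\frac1{4k},\qquad\delta_0=\delta\sqrt\sigma,\qquad\beta_0=\frac{\beta_1}\sigma .
\]
Contexts are uniform on a set of size $T^2$. Each context $x$ gets an independent uniform type $\tau(x)\in\{0,1\}$. In the \emph{null environment}, every risky arm at a context of type $j$ has mean
\[
\bar\mu_j=\tfrac12-(1-2\beta_j)\delta_j\in\big[\tfrac14,\ \tfrac12-\tfrac{\delta_j}2\big].
\]

A \emph{$j$-codeword} is a random environment that agrees with the null on contexts of type $1-j$. Independently at each context of type $j$, it marks at most one risky arm, each with probability $\beta_j$. A marked arm has mean $\frac12+\delta_j$, and unmarked risky arms have mean $\frac12-\delta_j$. Averaging over the marks gives the null. Let $\cQ^j$ be uniform on $N=\lceil e^H/4\rceil$ independent $j$-codewords.

A third component will hide small fluctuations in the recommendations. For each context $x$ and risky arm $a$, draw $\omega_{x,a}$ independently and uniformly from $[0,\zeta]$, where $\zeta=1/(4kT^2)$. Write $\bar\mu=\bar\mu_{\tau(x)}$. The prior $\cQ^2$ gives mass $\omega_{x,a}$ to the null altered to have mean $1$ at $(x,a)$. It gives mass $\omega_{x,a}(1-\bar\mu)/\bar\mu$ to the null altered to have mean $0$ there. These masses sum to at most one, and the rest goes to the null. Define
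\[
\cQ=\frac{\cQ^1+\sigma\cQ^0}{2(1+\sigma)}+\frac{\cQ^2}2,\qquad\cP=\frac{\cQ^1+\cQ^0}4+\frac{\cQ^2}2,\qquad\bar q=\frac{\beta_1}{2(1+\sigma)}.
\]
Then $\cP\le\sigma\cQ$. The support has size at most $2N+2kT^2+1\le e^H$.

Choose $J$ uniformly from $[M]$, and let learner $J$ be the Thompson sampler with prior $\cQ$. Every other learner $i$ gives each risky arm $a$ probability $\bar q+\omega^i_{x,a}/2$, using its own independent copy $\omega^i$ of $\omega$.

Let $R^{(j)}$ be the regret when $\nu\sim\cQ^j$, averaged over the construction. Since $\cP\ge\cQ^1/4$ and $\cQ\ge\cQ^0/4$,
\begin{equation}\label{eq:avg}
R_\rho\ge R^{(1)}/4,\qquad R_1\ge R^{(0)}/4 .
\end{equation}
Fix $j\in\{0,1\}$. By symmetry, we may take $\nu$ to be the first $j$-codeword. The contexts $x_1,\dots,x_T$ are distinct with probability at least $1/2$. We condition on this event from now on, which loses at most a factor $2$.

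\paragraph{Step 2: The recommendation of learner $J$.} Let $\Lambda_t(\nu')$ be the likelihood ratio of $\nu'$ to the null on the data that $J$ has received before round $t$. For $l\in\{0,1\}$, let $Z^l_t$ be the average of $\Lambda_t$ over the $l$-codewords. Let $Z^l_t(a)$ be the average of $\Lambda_t\cdot\mathbf 1\{a\text{ is marked at }x_t\}$.

The average of $\Lambda_t$ under $\cQ^2$ is exactly $1$. Indeed, the two environments altered at $(x,a)$ contribute $\omega_{x,a}/\bar\mu$ in total, whether that pair gave reward $1$, gave reward $0$, or was not observed. Since $x_t$ is new, every risky arm $a$ has
\begin{equation}\label{eq:rec}
\pi^J_t(a)=\frac{\frac12\omega_{x_t,a}+\frac{Z^1_t(a)+\sigma Z^0_t(a)}{2(1+\sigma)}}{\frac12+\frac{Z^1_t+\sigma Z^0_t}{2(1+\sigma)}}.
\end{equation}
In particular, the variables $\omega_{x_t,a}$ affect nothing before round $t$.

Define the \emph{masked process} by replacing \eqref{eq:rec} with $\bar q+\omega_{x_t,a}/2$. Call everything the meta learner has seen or chosen its \emph{view}. In the masked process, the view up to the choice of $a_t$ is independent of the type and the marks at $x_t$. Given this view and the types, $r_t$ has the null distribution. So the joint law of the view and the types depends on neither $j$ nor $J$.

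\paragraph{Step 3: The two processes agree for a long time.} Let $n^i_t$ be the number of risky observations passed to learner $i$ before round $t$, and let $n_0=kH/(32\delta^2)$. In the masked process, condition on $J$, the types and the view before round $t$. Suppose that $n_t^J\le n_0$.

For an $l$-codeword, an observation contributes the factor $1$ to $\Lambda_t$ unless it is risky and its context has type $l$. In that case, over a fresh random mark, the factor has mean $1$ and variance at most
\[
\beta_l\,\frac{(2\delta_l)^2}{(1/4)^2}=\frac{16\delta^2}k .
\]
The codewords other than $\nu$ are independent and still have their original law. Each of them therefore has $\E\Lambda_t=1$ and $\E\Lambda_t^2\le e^{16\delta^2n_0/k}=e^{H/2}$. The past marks of $\nu$ are conditionally independent, and the law of each is tilted by its own likelihood ratio. So $\E\Lambda_t(\nu)$ is a product of the same second moments, and is also at most $e^{H/2}$.

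Call $1$ the target of $Z^l_t$, and call $\beta_l\mathbf 1\{\tau(x_t)=l\}$ the target of $Z^l_t(a)$. Each of these $2K$ averages has expected distance from its target at most
\[
\sqrt{e^{H/2}/N}+(e^{H/2}+1)/N\le10e^{-H/4}.
\]
Let $\epsilon=e^{-H/8}\le1/2$. By Markov's inequality, all of them are within $\epsilon$ of their targets, except with probability $20K\epsilon$.

Suppose they are. Because $\sigma\beta_0=\beta_1$, the second term in the numerator of \eqref{eq:rec} is within $\epsilon/2$ of $\bar q$ \emph{for both types}. The denominator is within $\epsilon/2$ of $1$. Over the fresh variables $\omega_{x_t,a}$, the risky coordinates of $\pi_t^J$ are then independent and uniform on intervals whose endpoints are within $\epsilon$ of those of $[\bar q,\bar q+\zeta/2]$. Their joint law is within total variation $8k\epsilon/\zeta=32k^2T^2\epsilon$ of the masked law.

Couple the two processes by using a maximal coupling for $J$'s recommendation in each round, with all other randomness shared. The probability that they first differ in a round with $n^J_t\le n_0$ is at most $52K^2T^3\epsilon$. So the real regret is at least the masked regret in those rounds, minus
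\[
\mathrm{err}=52K^2T^4e^{-H/8}.
\]
Taking $C$ large in $H\ge C\log(KT)$ makes $\mathrm{err}$ smaller than any given absolute constant.

\paragraph{Step 4: Regret in the masked process.} Given $J$ and the view up to $a_t$, a risky arm has expected reward $(\bar\mu_0+\bar\mu_1)/2\le\frac12-\delta_0/4$. The expected optimal reward is at least $\frac12$, and equals $\frac12+\delta/8$ if $j=1$.

Let $n_1=n_0M/(2s)\ge L/(128\delta^2)$. Call a round \emph{early} if at most $n_1$ risky arms were played before it. In an early round, $\sum_in^i_t\le sn_1=n_0M/2$. Since $J$ is uniform and independent of the view, $n^J_t\le n_0$ then holds with conditional probability at least $1/2$.

Let $\alpha$ be the probability that more than $n_1$ risky arms are played in total. It does not depend on $j$. On that event, at least $n_1$ early rounds are risky. On its complement, all $T$ rounds are early. Together with Step~3, this gives
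\begin{equation}\label{eq:two}
2R^{(1)}\ge(1-\alpha)\frac{\delta T}{16}+\alpha\frac{\sqrt\sigma L}{1024\,\delta}-\mathrm{err},\qquad
2R^{(0)}\ge\alpha\frac{\sqrt\sigma L}{1024\,\delta}-\mathrm{err}.
\end{equation}

\paragraph{Step 5: Choice of parameters.} For (a), first let $L\le T$. Take $\sigma=\min\{\rho,(T/L)^{2/3}\}$ and $\delta=\frac14\sigma^{1/4}\sqrt{L/T}$. Then $\delta\sqrt\sigma\le1/4$, and both $\delta T$ and $\sqrt\sigma L/\delta$ are at least $\frac14\sigma^{1/4}\sqrt{LT}=\Phi/4$. If $L>T$, take $\sigma=1$ and $\delta=1/4$, so that both are at least $T/4=\Phi/4$. Since $\Phi\ge1$, part (a) follows from \eqref{eq:avg} and \eqref{eq:two} once $\mathrm{err}$ is small enough.

For (b), part (a) gives $R_1\ge c\sqrt{LT}\ge c\rho L$. Take $\sigma=\rho$ and $\delta=c_1\sqrt\rho L/R_1$, where $c_1=\min\{c/4,\,1/20000\}$. Then $\delta\sqrt\sigma\le1/4$. We may assume that $\mathrm{err}\le c_1/64$, which is at most $R_1$. The second inequality in \eqref{eq:two} gives $9R_1\ge\alpha R_1/(1024c_1)$, so $\alpha\le1/2$. The first then gives $8R_\rho\ge\delta T/32-\mathrm{err}$. Since $R_1\le T$, we have $\delta T\ge c_1$. Hence $R_\rho\ge\delta T/512$, which is (b). \qed

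\subsubsection{Proof of Proposition~\ref{prop:ts}}

Let $n=\lceil88T/\rho\rceil+4\le93T/\rho\le T/2$ and $\delta=(22n)^{-1/2}\le1/4$. There is one context. In the environments $\nu_\pm$, arm 1 is Bernoulli with mean $\frac12$, and arm 2 is Bernoulli with mean $\frac12\pm\delta$. Let $\cP$ be the point mass at $\nu_+$, and let $\cQ(\nu_+)=1/\rho$.

For B-MS, take the Thompson samplers whose priors are the point masses at $\nu_-$ and $\nu_+$. They always play arms 1 and 2, respectively. B-MS tries each learner once. It then selects the learner whose past regret is smallest under a posterior sample, which here is the learner whose arm is optimal in that sample. So it plays as TS with prior $\cQ$, after one forced pull of each arm.

Under $\nu_+$, the likelihood ratio of $\nu_+$ to $\nu_-$ on the first $m\le n$ rewards of arm 2 is a submartingale in $m$, with mean at most $(1+22\delta^2)^n\le e$. By Doob's inequality, it stays at most $4e$ with probability at least $3/4$. While the ratio is at most $4e$, the posterior mass of $\nu_+$ is at most $22/\rho$. The expected number of pulls of arm 2 in such rounds is at most $22T/\rho+1\le n/4$. By Markov's inequality and a union bound, arm 2 is pulled fewer than $n$ times with probability at least $1/2$. The regret is therefore at least $\delta T/4\ge\sqrt{\rho T}/200$. \qed

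\subsection{REMARKS ABOUT ASSUMPTIONS}

\begin{enumerate}
\item \textbf{(Infinite Support)} Theorem~\ref{thm:full} extends to general priors with $\cP\le\rho\cQ$. Let $H\ge2$ bound the mutual information between $\nu$ and $T$ rounds of data, for every strategy, context sequence and prior that is absolutely continuous with respect to $\cQ$. The bound on $V$ in Lemma~\ref{lem:error} is unchanged and gives $\E_{\cP}V\le H\log(2\rho)$. Pinsker's inequality and the chain rule give $\E_{\cP}V'\le\frac12(H+\log\rho)$. Hence $\E_{\cP}S\le2H\log(e\rho)$, and the case $\cP=\cQ$ gives $\E_{\cQ}S\le2H$. Also $\pi^J_t(a^\star_t)>0$ almost surely under $\cQ$, and hence under $\cP$. The proof uses finiteness nowhere else.

\item \textbf{(Access to the Learners)} The lower bound allows the meta learner to read every recommendation exactly, play any action, and choose the recipients after seeing the reward. It therefore also applies to meta learners that only select one base learner per round and follow it.
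\end{enumerate}

\end{document}
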